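# Finite-Sample Valid Tests for Fréchet Regression with Oracle Local Power under Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Fréchet regression relates a response in a metric space to Euclidean predictors. Published significance tests for general metric spaces are asymptotic and require much larger effects than the F-test. We construct a test, free of tuning constants, whose level is at most α for every sample size, every bounded separable metric space and every null distribution with nonsingular predictors in a given compact set. If the space is compact and doubling, or is the Wasserstein space over a compact interval, then at each regular, nondegenerate null the test agrees asymptotically with the oracle test that knows the null distribution. It has the oracle's power against root-$n$ alternatives, and no test improves on that power uniformly. Regularity is a coordinate-free second-order condition that cannot be omitted. It holds for almost every null, in a sense made precise, in compact finite-dimensional Alexandrov spaces and compact Hadamard spaces. The results extend to partial effects adjusted for a categorical predictor. The test searches over all null distributions, and we give no efficient algorithm for it. A simple half-sample test agrees with it asymptotically at the same regular nulls.

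## 1 Introduction

Networks, compositions, trees and distributions are often analyzed as random objects in a metric space $(\Omega,d)$. Global Fréchet regression (Petersen and Müller, 2019) relates such a response $Y$ to a predictor $X\in\mathbb R^p$, with mean $\mu$ and covariance $\Sigma$, through
$$m_\oplus(x)=\operatorname*{argmin}_{\omega\in\Omega}E\big[\{1+(X-\mu)^\top\Sigma^{-1}(x-\mu)\}\,d^2(\omega,Y)\big].$$
For real responses this is linear regression.

A basic question is whether $m_\oplus$ depends on $x$. Song, Dubey, Müller and Petersen (2026) measure the effect by the numerator $D$ of a Fréchet $R$-squared. Their randomized test is consistent when $\sqrt nD\to\infty$. In a linear model this requires slopes much larger than $n^{-1/4}$, while the F-test detects slopes of order $n^{-1/2}$. They suggest that this loss may be the cost of working in general metric spaces, and they ask for more efficient tests under additional geometric assumptions.

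F-type tests are available for univariate distributions (Petersen, Liu and Divani, 2021) and for the Bures–Wasserstein metric (Xu and Li, 2025). In general spaces, the tests of Cai, Guo and Hu (2026) also need a loss gap of order $n^{-1/2}$. Kurisu et al. (2026) build confidence regions from a subsample of size $o(n)$, and Miyazaki (2026) treats nonunique Fréchet means. The sample-splitting regions of Takatsu and Kuchibhotla (2025) adapt to the convergence rate but can be conservative. One obstacle to sharper results is that the null hypothesis contains sticky and smeary distributions, at which the usual limit theorems fail (Hotz et al., 2013; Eltzner and Huckemann, 2019).

We show that generality need not cost any local power at regular nulls. One test has both of the following properties.

- Its level is at most α in finite samples, in every bounded separable metric space, without uniqueness, curvature or entropy conditions (Theorem 1).
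- In a class of spaces that includes all the examples in Section 2, it has exactly the local power of the oracle $R$-squared test at every regular, nondegenerate null (Theorems 2 and 3).

The construction starts from maximizing a $p$-value over a confidence set (Berger and Boos, 1994; Silvapulle, 1996; see also Dufour, 2006). That method spends a fixed part of the level on the confidence set. Romano and Wolf (2000) avoid an asymptotic loss for a bounded real mean, where the errors can be bounded uniformly. No such bounds are available here, so we let each null distribution determine its own expenditure. The main technical result is that all null distributions that fit the same data as a regular one give the statistic the same limit law, however irregular they are themselves.

Section 2 fixes notation. Section 3 presents the global and partial tests, and Section 4 a computable approximation. Proofs are in the Supplement.

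## 2 Preliminaries

Let $(\Omega,d)$ be bounded and separable, and let $\mathcal D\subset\mathbb R^p$ be compact and convex. We observe $n\ge2$ i.i.d. pairs in $\mathcal D\times\Omega$, with empirical law $\mathbb P_n$. For a law $Q$, write $Qg=\int g\,dQ$, let $Q_X,Q_Y$ be its marginals, and let $\mu_Q$ be its predictor mean. The symbol $|\cdot|$ denotes Euclidean and Hilbert–Schmidt norms.

Put $u(x)=(1,x^\top)^\top$, $u=u(X)$ and $f_\omega=d^2(\omega,\cdot)$. When $A_Q=Q(uu^\top)$ is invertible, define
$$b_Q(\phi)=A_Q^{-1}Q\{u\,\phi(Y)\},\qquad M_Q(\omega,x)=u(x)^\top b_Q(f_\omega).$$
Then $M_Q$ is the Fréchet regression objective. It integrates $f_\omega$ against a signed measure $Q^x$, which is affine in $x$ and equals $Q_Y$ at $\mu_Q$. The regression effect and its statistic are
$$D(Q)=\inf_\omega M_Q(\omega,\mu_Q)-\int\inf_\omega M_Q(\omega,x)\,dQ_X(x),\qquad T_n=nD(\mathbb P_n).$$
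Set $T_n=0$ if $A_{\mathbb P_n}$ is singular. The statistic $T_n$ is the numerator of the sample $R$-squared of Song et al. (2026).

The null hypothesis $\mathcal H_0$ consists of all $Q$ with invertible $A_Q$ for which some point minimizes $M_Q(\cdot,x)$ for $Q_X$-almost every $x$. Fix one such point $\omega_Q$ for each $Q\in\mathcal H_0$. It minimizes $Qf_\omega$, and $D(Q)=0$. Independence of $X$ and $Y$ is not required.

A space is *doubling* if, for some $C$ and $k$, every ball of radius $\delta$ is covered by $C\epsilon^{-k}$ balls of radius $\epsilon\delta$ whenever $0<\epsilon\le1$.

**Example 1** (Networks, compositions and manifolds). Compact finite-dimensional Alexandrov spaces with curvature bounded below are doubling. They include compact Riemannian manifolds, the positive orthant of a sphere, and graph Laplacians with bounded weights under the Frobenius metric.

**Example 2** (Trees and covariance matrices). Closed balls in phylogenetic tree space are compact doubling Hadamard spaces. So are closed balls of positive definite matrices under the log-Euclidean or affine-invariant metric.

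**Example 3** (Distributions). Quantile functions identify the 2-Wasserstein space over a compact interval with a compact convex subset of $L^2[0,1]$, hence with a Hadamard space. This subset lies within $CK^{-1/2}$ of the step functions on $K$ equal intervals.

## 3 Inference

### 3.1 Test of global regression effect

We first measure how well each $Q\in\mathcal H_0$ fits the data near its own Fréchet mean. Put $\mathbb G_n=\sqrt n(\mathbb P_n-Q)$, $\phi^Q_\omega=\sqrt n(f_\omega-f_{\omega_Q})$ and
$$\mathcal F_j(Q)=\Big\{a_0+\sum_{l=1}^ja_l\phi^Q_{\omega_l}:\ |a_l|\le j,\ \sqrt n\,d(\omega_l,\omega_Q)\le j\Big\}.$$
Define
$$S_1=|\mathbb G_n(uu^\top)|,\qquad S_2=\sup_\omega\frac{|\mathbb G_n(u\phi^Q_\omega)|}{\{1+\sqrt n\,d(\omega,\omega_Q)\}^{3/2}}.$$
For $j\ge2$, with $g$ ranging over monomials in $X$ of degree at most $j$, define
$$S_{2j-1}=\max_g\sup_{\phi\in\mathcal F_j(Q)}|\mathbb G_n(g\phi^2)|,\qquad S_{2j}=\sup_{\phi\in\mathcal F_j(Q)}|\mathbb G_n(u\phi)|\log\Big(2+\frac1{Q\phi^2+n^{-1/2}}\Big).$$
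For $\beta\in(0,1)$, let $\mathcal A_\beta(Q)$ be the set of samples for which every $S_j$ is at most $\inf\{s:Q^n(S_j>s)\le\beta2^{-j}\}$. This set has $Q^n$-probability at least $1-\beta$, and it grows as $\beta$ decreases.

Let $G_Q(t)=Q^n(T_n\ge t)$, so that $G_Q(T_n)$ is the exact $p$-value under $Q$. Two null laws $Q,Q'$ are *β-compatible* if $\mathcal A_\beta(Q)\cap\mathcal A_\beta(Q')\ne\emptyset$. A null law $Q$ is *β-stable* if
$$\sup_t|G_Q(t)-G_{Q'}(t)|\le\beta\quad\text{for every }Q'\text{ that is }\beta\text{-compatible with }Q.$$
Given $\alpha\in(0,1)$, let $\beta(Q)$ be the smallest $\beta\in\{\alpha/2,\alpha/3,\dots,\alpha/n\}$ for which $Q$ is β-stable. If there is none, set $\beta(Q)=\alpha/2$. The rejection region is
$$\mathcal R_n=\bigcap_{Q\in\mathcal H_0}\Big[\mathcal A_{\beta(Q)}(Q)^c\cup\{G_Q(T_n)\le\alpha-\beta(Q)\}\Big].\tag{1}$$
Thus we reject when every null law either fits the data poorly or makes $T_n$ improbably large. Since the intersection is uncountable, upper bounds on probabilities refer to outer probability and lower bounds to inner probability.

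**Theorem 1.** *(i) For every $n\ge2$ and every $Q\in\mathcal H_0$, $Q^n(\mathcal R_n)\le\alpha$.*

*(ii) Suppose the covering numbers of $\Omega$ satisfy $\int_0^1\sqrt{\log N(\epsilon,\Omega,d)}\,d\epsilon<\infty$. If the matrices $A_{Q_n}$ are uniformly positive definite and $\sqrt nD(Q_n)\to\infty$, then $Q_n^n(\mathcal R_n)\to1$.*

Part (ii) matches the rate of Song et al. (2026). For effects of order $1/n$ we need further assumptions. The first concerns the space.

**(G1)** $\Omega$ is compact. It is either doubling, or a convex subset of a Hilbert space that, for some $C,\gamma>0$ and every $K$, lies within $CK^{-\gamma}$ of a $K$-dimensional subspace.

The others concern one null law $P$. Write
$$R_x(\omega)=M_P(\omega,x)-M_P(\omega_P,x),\qquad\Delta_\omega=f_\omega-f_{\omega_P}-P(f_\omega-f_{\omega_P}).$$
We allow a rank $r\in\{0,1,\dots,\infty\}$ and read $\mathbb R^\infty$ as $\ell^2$. Call $P$ *regular* if there are an open convex set $U\supset\mathcal D$, constants $c,C>0$, a centered $\psi\in L^2(P_Y;\mathbb R^r)$ with injective covariance, and symmetric operators $cI\le H_x\le CI$ such that the following hold for each $x\in U$.

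**(G2)** $R_x(\omega)\ge c\,d^2(\omega,\omega_P)$ for all $\omega$.

**(G3)** If $\epsilon_n\downarrow0$ and $R_x(\omega_n)=O(\epsilon_n^2)$, then along a subsequence $\Delta_{\omega_n}/\epsilon_n\to-2t^\top\psi$ in $L^2(P)$, for some $t$ with $t^\top H_xt\le\liminf R_x(\omega_n)/\epsilon_n^2$.

**(G4)** For each $t\in\mathbb R^r$ there are points $\omega_\epsilon$ such that $\Delta_{\omega_\epsilon}/\epsilon\to-2t^\top\psi$ in $L^2(P)$ and $R_x(\omega_\epsilon)/\epsilon^2\to t^\top H_xt$ as $\epsilon\downarrow0$.

**Remark 1.** Conditions (G3) and (G4) are a form of second-order epi-differentiability (Rockafellar and Wets, 1998, Chapter 13). They prescribe no rate for the remainders. In the classical smooth setting on a manifold, $\psi$ is the logarithm map and $H_x$ is half the Hessian of $M_P(\cdot,x)$.

For a $(p+1)\times r$ matrix $B$ with $|B|<\infty$, put
$$W_B(x)=u(x)^\top BH_x^{-1}B^\top u(x),\qquad q(B)=\int W_B\,dP_X-W_B(\mu_P).$$
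Section S.3 shows that $q$ is a bounded nonnegative quadratic form. Let $e=\psi(Y)-b_P(\psi)^\top u$, and let $\Lambda$ be a centered Gaussian matrix with the covariance of $A_P^{-1}ue^\top$. Then $q(\Lambda)$ is a weighted sum of independent chi-square variables. We call $P$ *nondegenerate* if this sum is not identically zero.

**Lemma 1.** *Assume (G1), let $P$ be regular, and fix β. Suppose that $Q_n$ is β-compatible with $P$ and that $Q_n'$ is β-compatible with $Q_n$. Then $T_n\to q(\Lambda)$ in distribution under each of $P$, $Q_n$ and $Q_n'$.*

An oracle that knew $P$ would reject on $\mathcal O_n=\{G_P(T_n)\le\alpha\}$. Our main result is that (1) asymptotically makes the same decision.

**Theorem 2.** *Assume (G1), and let $P$ be regular and nondegenerate. Then the probability of the symmetric difference $\mathcal R_n\triangle\mathcal O_n$ tends to zero under $P^n$ and under every sequence contiguous to $P^n$.*

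For bounded $h$ with $Ph=0$, consider the local alternatives $dP_{n,h}=(1+h/\sqrt n)\,dP$. Put $B_h=A_P^{-1}P(ue^\top h)$, and let $c_\alpha$ be the upper α-quantile of $q(\Lambda)$.

**Theorem 3.** *Under the assumptions of Theorem 2, $nD(P_{n,h})\to q(B_h)$ and*
$$P_{n,h}^n(\mathcal R_n)\to\pi(h)=\Pr\{q(\Lambda+B_h)>c_\alpha\}.$$
*The limit exceeds α if $q(B_h)>0$, and it tends to one as $q(B_h)\to\infty$. Moreover, suppose another sequence of tests has asymptotic level at most α at the single law $P$, and asymptotic power at least $\pi(h)$ for every $h$. Then its power converges to $\pi(h)$ for every $h$.*

**Remark 2.** If $X$ and $Y$ are independent, then $H_x=H$ and $q(\Lambda)=\sum_l\kappa_l\chi^2_{p,l}$, where the $\kappa_l$ are the eigenvalues of $H^{-1}\operatorname{cov}\psi$. For responses in an interval with variance $\sigma^2>0$ and local slope $\delta/\sqrt n$, $\pi$ is the power of the $\chi^2_p$ test with noncentrality $\delta^\top\Sigma\delta/\sigma^2$. This is the local power of the F-test. At a degenerate regular null, $nD(P_{n,h})\to0$ for every $h$, so these alternatives produce no effect of order $1/n$.

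We next show that regularity is typical. Fix a probability measure $\nu$ on $\Omega$. Choose $g_1,g_2,\dots$ with $\sum_l\|g_l\|_\infty<1$ whose linear span $\mathcal E$ is a dense subspace of $\mathbb H=\{g\in L^2(\nu):\nu g=0\}$. Put $\nu_\theta=(1+\sum_l\theta_lg_l)\nu$, where the $\theta_l$ are independent and uniform on $[-1,1]$.

**Theorem 4.** *Let $\Omega$ be compact and either (a) a finite-dimensional Alexandrov space with curvature bounded below, with $\nu$ of full support, or (b) a Hadamard space. For almost every θ, every $P\in\mathcal H_0$ with the following properties is regular:*

1. *$P_Y=\nu_\theta$;*
2. *each measure $P^x-P_Y$ has a ν-density in $\mathcal E$;*
3. *$\omega_P$ minimizes $M_P(\cdot,x)$ for all $x$ in a neighborhood of $\mathcal D$.*

Properties 2 and 3 hold under independence, and they also allow dependence. If the support of $P_X$ has convex hull $\mathcal D$, mixing any null $P$ with an arbitrarily small amount of $P_X\otimes P_Y$ gives property 3. The proof uses Alexandrov's theorem, as Asplund (1973) did for metric projections, and a theorem of Caravenna and Daneri (2010).

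Theorem 2 does not extend to all nulls, for this or any other valid test.

**Proposition 1.** *Let $\Omega$ consist of three unit segments joined at one end. Under $P$, let $X$ be uniform on $\{-1,1\}$, and let $Y$ be independent of $X$ with masses $1/2,1/4,1/4$ at the leaves. Let $\alpha<3/4$. If a sequence of tests agrees with $\mathcal O_n$ with $P^n$-probability tending to one, then the lower limit of its size over $\mathcal H_0$ exceeds α.*

### 3.2 Test of partial effect

Let $X=(X_1,X_2)$, where $X_1$ is the dummy coding of a factor with levels $s=1,\dots,m$, and $X_2$ lies in a compact convex set $\mathcal D_2$. Write $Q(s)$ for the probability of level $s$ and $\mu_{Q,s}=E_Q(X\mid s)$. The normal equations give $M_Q(\omega,\mu_{Q,s})=E_Q(f_\omega\mid s)$. The partial effect of Song et al. (2026) is therefore
$$D_{2\mid1}(Q)=\sum_sQ(s)\inf_\omega M_Q(\omega,\mu_{Q,s})-\int\inf_\omega M_Q(\omega,x)\,dQ_X(x).$$
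The partial null states that, within each level, one point $\omega_{Q,s}$ minimizes $M_Q(\cdot,X)$ almost surely.

Use (1) with $T_n=nD_{2\mid1}(\mathbb P_n)$, and form the local function classes around each $\omega_{Q,s}$. Let $\mathcal F_j(Q)$ consist of sums of one function from each level's class, and maximize $S_2$ over the levels. Call $P$ regular if (G2)–(G4) hold within each level, with its own $\omega_{P,s}$ and $\psi_s$, for $x_2$ in an open convex neighborhood of $\mathcal D_2$. With $\psi=(\psi_1,\dots,\psi_m)$ and $B=(B_1,\dots,B_m)$, put
$$q(B)=\sum_sP(s)\big[E_P\{W_{B_s}(X)\mid s\}-W_{B_s}(\mu_{P,s})\big].$$

**Theorem 5.** *With these definitions, Theorems 1–3 hold for the partial test. In the spaces of Theorem 4, for almost every $(\theta^1,\dots,\theta^m)$, a partial null is regular if $P_{Y\mid s}=\nu_{\theta^s}$ and properties 2 and 3 hold within each level, with $P_{Y\mid s}$ in place of $P_Y$.*

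## 4 Implementation

We know no efficient way to evaluate (1). At regular nulls, its decision can be approximated using only Fréchet regression fits, by half-sampling (McCarthy, 1969).

For even $n$, draw independent uniformly random halves $I_1,\dots,I_N$ of the sample. Let $\mathbb P_I$ be the empirical law of the observations in $I$, and compute
$$T^*_k=\tfrac n2\{D(\mathbb P_{I_k})+D(\mathbb P_{I_k^c})\}-T_n.$$
Reject if at most $\alpha N$ of the $T_k^*$ are at least $T_n$.

**Proposition 2.** *Under the assumptions of Theorem 2, if $N\to\infty$ with $n$, this test agrees with (1) with probability tending to one, under $P$ and under contiguous alternatives.*

The half-sample test does not carry the finite-sample guarantee of Theorem 1.

## 5 Discussion

Under (G1), validity over the whole null hypothesis is compatible with oracle local power at every regular, nondegenerate null. At those nulls, the $n^{-1/4}$ threshold comes from the method of calibration and can be removed.

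Three limitations remain. The finite-sample test is not accompanied by a practical algorithm. The partial test requires a categorical base predictor. Finally, in spaces outside (G1), such as multivariate Wasserstein spaces, we prove validity but not oracle power.

## Supplement: Proofs

Constants $C$ may change from line to line. Statements about sequences also apply along subsequences.

### S.1 Proof of Theorem 1

The number $\beta(Q)$ is not random. The bracket in (1) indexed by the true law therefore has probability at most $\beta(Q)+\{\alpha-\beta(Q)\}$. This proves (i).

For (ii), suppose $A_{Q_n}\ge2aI$ with $a>0$. By Hoeffding's inequality, $S_1\le C\sqrt{\log n}$ on $\mathcal A_{\alpha/n}(Q)$, uniformly in $Q$. Hence, with probability tending to one, every $Q$ whose set $\mathcal A_{\beta(Q)}(Q)$ contains the sample satisfies $A_Q\ge aI$.

Uniformly over all laws with $A_Q\ge aI$, the entropy condition gives $\sup_{\omega,x}|M_{\mathbb P_n}-M_Q|=O_P(n^{-1/2})$. Thus $D(\mathbb P_n)=D(Q)+O_P(n^{-1/2})$. It follows that $T_n/\sqrt n$ is uniformly asymptotically tight over these nulls and diverges under $Q_n$. So all their $p$-values are at most $\alpha/2$ with probability tending to one. ∎

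### S.2 Null laws that fit the same data

**Lemma S.1.** *Under (G1), $\sup_n\sup_{Q\in\mathcal H_0}E_QS_j<\infty$ for each $j$.*

*Proof.* The claim for $S_1$ is immediate. Since $\|f_\omega-f_{\omega'}\|_\infty\le Cd(\omega,\omega')$, each $\mathcal F_j(Q)$ is uniformly bounded. By summation over dyadic shells, it suffices to prove the following bounds, uniformly in $n$ and $Q$, for some $\gamma'>0$:

(a) $E\sup\{|\mathbb G_n(u\phi^Q_\omega)|:\sqrt n\,d(\omega,\omega_Q)\le\delta\}\le C\delta$ for $\delta\ge1$;

(b) $E\sup_{\phi\in\mathcal F_j(Q)}|\mathbb G_n(g\phi^2)|\le C$;

(c) $E\sup\{|\mathbb G_n(u\phi)|:\phi\in\mathcal F_j(Q),\,Q\phi^2\le\delta^2\}\le C\delta^{\gamma'}$ for $\delta\ge n^{-1/4}$.

In the doubling case, $\mathcal F_j(Q)$ and the class in (a) divided by δ have sup-norm covering numbers at most $(C/\epsilon)^C$. The bracketing maximal inequality (van der Vaart, 1998, Lemma 19.36) gives (a) and (b). It bounds the left side of (c) by $C\delta\sqrt{\log(2+1/\delta)}+Cn^{-1/2}\log(2+1/\delta)$, which suffices.

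In the Hilbert case, each φ is affine in $y$. Its coefficients are bounded by $C\delta$ in (a) and by $C$ in (b) and (c). Cauchy–Schwarz gives (a), and gives (b) when applied to $(1,y)\otimes(1,y)$.

For (c), let Π be the $L^2(Q)$-projection onto the span of $1$ and the $K$ coordinates supplied by (G1). The functions $\Pi\phi$ lie in a ball of radius δ and dimension at most $K+1$, so they contribute at most $C\delta\sqrt K$. The remainder is $\langle a,y-\Pi y\rangle$, where $\|a\|\le C$ and $Q\|y-\Pi y\|^2\le CK^{-2\gamma}$. It contributes at most $CK^{-\gamma}$. Take $K=\lceil1/\delta\rceil$. ∎

Until the end of Section S.4, assume (G1) and fix a regular $P$. Write $\phi_\omega=\phi_\omega^P$ and $\mathcal F_j=\mathcal F_j(P)$, and let $\|\cdot\|$ be the $L^2(P)$ norm. Call a sequence of laws $Q_n$, null or not, *near* $P$ if, for every $j$ and every monomial $g$:

**(N1)** $\sup_{\phi\in\mathcal F_j}|(Q_n-P)(g\phi^2)|=O(n^{-1/2})$;

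**(N2)** $\sqrt n\,|(Q_n-P)(u\phi_\omega)|\le C\{1+\sqrt n\,d(\omega,\omega_P)\}^{3/2}$ for all ω;

**(N3)** $\lim_{\delta\downarrow0}\limsup_n\sup\{\sqrt n\,|(Q_n-P)(u\phi)|:\phi\in\mathcal F_j,\|\phi\|\le\delta\}=0$.

Taking $\phi=1$ in (N1) shows that $A_{Q_n}-A_P=O(n^{-1/2})$ and that the predictor laws converge weakly.

**Lemma S.2.** *Fix β. Let $Q_n\in\mathcal H_0$, and let $\mathbb P_n$ be the empirical law of a fixed sample in $\mathcal A_\beta(Q_n)$. Then $Q_n$ is near $P$ if and only if $\mathbb P_n$ is near $P$.*

*Proof.* By Lemma S.1 and Markov's inequality, each $S_j$ is bounded along the sequence. Suppose that one of the two sequences is near $P$.

Put $\delta_n=\sqrt n\,d(\omega_{Q_n},\omega_P)$ and $\phi=\phi_{\omega_{Q_n}}=-\phi^{Q_n}_{\omega_P}$. Condition (N2) and the bound on $S_2$ give $\sqrt n\,|(Q_n-P)\phi|\le C(1+\delta_n)^{3/2}$. We also have $Q_n\phi\le0$, while $\sqrt nP\phi\ge c\delta_n^2$ by (G2). Hence $\delta_n$ is bounded.

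Since $\phi_\omega=\phi_\omega^{Q_n}-\phi_{\omega_P}^{Q_n}$, each $\mathcal F_j$ is contained in $\mathcal F_{j'}(Q_n)$ for some $j'$ independent of $n$. The bounds on the statistics now give (N1) and (N2) for the difference $\mathbb P_n-Q_n$. Both sequences therefore satisfy (N1) and (N2). In particular, $Q_n\phi^2=P\phi^2+o(1)$ uniformly on $\mathcal F_j$, so the bound on $S_{2j'}$ gives (N3) for the difference as well. ∎

### S.3 A deterministic expansion

The function $x\mapsto t^\top H_xt$ is concave. To see this, take the points in (G4) at a convex combination of $x_0$ and $x_1$, and apply (G3) at $x_0$ and $x_1$. The claim follows because $R_x$ is nonnegative and affine in $x$, and $t\mapsto t^\top\psi$ is injective. Consequently
$$W_B(x)=\sup_t\{2u(x)^\top Bt-t^\top H_xt\}$$
is convex in $x$. By Jensen's inequality $q\ge0$, so $\sqrt q$ is a seminorm. It is bounded because $H_x\ge cI$.

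Apply (G4) at $\mu_P$ with $\epsilon=n^{-1/2}$. This gives functions $\psi_n^t=-\tfrac12\sqrt n\,\Delta_{\omega_\epsilon}$ that converge to $t^\top\psi$. By (G2), they eventually lie in a class $\mathcal F_j$ whose index depends only on a bound for $|t|$. Write $\psi_{n,l}$ for $\psi_n^t$ when $t$ is the $l$th coordinate vector.

Let $B_n^K(Q)$ have $l$th column $\sqrt n(b_Q-b_P)(\psi_{n,l})$ for $l\le K$, and zero columns afterwards. If $r$ is finite, take $K=r$.

**Lemma S.3.** *If $Q_n$ is near $P$, then $\lim_K\limsup_n|nD(Q_n)-q(B_n^K(Q_n))|=0$.*

*Proof.* Consider the linear map
$$L_n(\phi)=\sqrt n(b_{Q_n}-b_P)(\phi)=\sqrt n\,A_{Q_n}^{-1}\{(Q_n-P)(u\phi)-(A_{Q_n}-A_P)b_P(\phi)\}.$$
It vanishes on constants. It inherits the bounds (N2) and (N3), because $|b_P(\phi)|\le C\|\phi\|$. Every subsequence thus has a further subsequence along which each $L_n(\psi_{n,l})$ converges. Work along such a subsequence, and let $B$ be the matrix of limits.

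We claim that
$$\phi_n\in\mathcal F_j,\quad\|\phi_n-t^\top\psi\|\to0\quad\Longrightarrow\quad L_n(\phi_n)\to Bt.\tag{2}$$
For finitely supported $t$, apply (N3) to $\phi_n-\sum_lt_l\psi_{n,l}$, which lies in a fixed class $\mathcal F_{j'}$.

Next let $t$ be a finitely supported unit vector that vanishes in the first $K$ coordinates. Then $\|t^\top\psi\|^2\le\sum_{l>K}\|\psi_l\|^2$, and (N3) applied to $\psi_n^t$ bounds $|Bt|$. Writing $B^K$ for the truncation of $B$, we obtain $|B-B^K|\le\eta_K$, where $\eta_K\to0$ does not depend on the subsequence. In particular, $|B|$ is bounded independently of the subsequence.

For general $t$, with truncation $t^K$, apply (N3) to $\phi_n-\psi_n^{t^K}$. These functions eventually lie in a class that does not depend on $K$. Letting $K\to\infty$ proves (2).

For $x\in U$, put
$$W_n(x)=n\{M_{Q_n}(\omega_P,x)-\inf_\omega M_{Q_n}(\omega,x)\}=\sup_\omega\{-u(x)^\top L_n(\sqrt n\Delta_\omega)-nR_x(\omega)\}.$$
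By (G2) and (N2), maximizers satisfy $nR_x(\omega_n)=O(1)$. Then (G3) and (2) give $\limsup W_n(x)\le W_B(x)$, while (G4) and (2) give $\liminf W_n(x)\ge W_B(x)$.

The $W_n$ are convex, so the convergence is uniform on $\mathcal D$. Since $M_{Q_n}(\omega_P,\cdot)$ is affine,
$$nD(Q_n)=\int W_n\,dQ_{n,X}-W_n(\mu_{Q_n})\to q(B).$$
Finally, $q(B_n^K(Q_n))\to q(B^K)$ and $|q(B)-q(B^K)|\le C\eta_K$. ∎

### S.4 Proofs of Lemma 1 and Theorems 2 and 3

*Proof of Lemma 1.* Repeated use of Lemma S.2 shows that $Q_n$ and $Q_n'$ are near $P$. It therefore suffices to sample from an arbitrary null sequence $Q_n$ near $P$.

For any fixed $\beta'$, Lemmas S.2 and S.3 apply to every choice of samples in $\mathcal A_{\beta'}(Q_n)$. They therefore apply uniformly over these sets, which have probability at least $1-\beta'$. Hence $T_n-q(B_n^K(\mathbb P_n))\to0$ in probability as $n\to\infty$ and then $K\to\infty$. Since $D(Q_n)=0$, Lemma S.3 also gives $q(B_n^K(Q_n))\to0$ in the same iterated limit.

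Put $Z_n^K=B_n^K(\mathbb P_n)-B_n^K(Q_n)$. The triangle inequality for $\sqrt q$ shows that $\sqrt{T_n}-\sqrt{q(Z_n^K)}\to0$ in the same sense. For $l\le K$, the $l$th column of $Z_n^K$ is
$$A_{\mathbb P_n}^{-1}\sqrt n\,\mathbb P_n(ue_{n,l}),\qquad e_{n,l}=\psi_{n,l}-b_{Q_n}(\psi_{n,l})^\top u.$$
The variables $ue_{n,l}$ are bounded uniformly in $n$ and centered under $Q_n$. By (N1) and polarization, their second moments converge to those of $ue_l$ under $P$. Lindeberg's theorem gives $Z_n^K\to\Lambda^K$ in distribution. Letting $K\to\infty$ completes the proof. ∎

For $Q_n=P$, the same argument gives
$$T_n=q(Z_n)+o_P(1),\qquad Z_n=A_P^{-1}\sqrt n\,\mathbb P_n(ue^\top).\tag{3}$$

*Proof of Theorem 2.* Fix $\beta=\alpha/k$ with an integer $k\ge3$. The law of $q(\Lambda)$ is continuous, so the distribution functions in Lemma 1 converge uniformly. It follows that, for all large $n$, every null law that is β-compatible with $P$ is β-stable. Otherwise a subsequence of pairs $Q_n,Q_n'$ would contradict Lemma 1.

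In particular, $\beta(P)\le\beta$. Since $\mathcal R_n\setminus\mathcal O_n\subset\mathcal A_{\beta(P)}(P)^c$, this set has probability at most β.

Now take a sample in $\mathcal A_\beta(P)\setminus\mathcal R_n$. There is $Q\in\mathcal H_0$ such that the sample lies in $\mathcal A_{\beta(Q)}(Q)$ and $G_Q(T_n)>\alpha-\beta(Q)$. If $\beta(Q)>\beta$, the sample also lies in $\mathcal A_\beta(Q)$. Then $Q$ is β-compatible with $P$, hence β-stable, which contradicts the definition of $\beta(Q)$.

Thus $\beta(Q)\le\beta<\alpha/2$, and $Q$ is $\beta(Q)$-stable. The sample lies in $\mathcal A_{\beta(Q)}(P)$, so $P$ is $\beta(Q)$-compatible with $Q$. Therefore
$$G_P(T_n)\ge G_Q(T_n)-\beta(Q)>\alpha-2\beta.$$
Since $G_P(T_n)$ is asymptotically uniform, $\limsup P^n(\mathcal O_n\setminus\mathcal R_n)\le3\beta$. Let $k\to\infty$ and apply contiguity. ∎

*Proof of Theorem 3.* The sequence $P_{n,h}$ is near $P$, because $\sqrt n(P_{n,h}-P)g=P(gh)$. Also $B_n^K(P_{n,h})\to B_h^K$. Lemma S.3 gives $nD(P_{n,h})\to q(B_h)$. Theorem 2, (3) and Le Cam's third lemma give the limiting power.

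Diagonalization gives $q(\Lambda+B_h)=\sum_l\lambda_l(\zeta_l+\delta_l)^2$, with independent standard normal $\zeta_l$ and $\sum_l\lambda_l\delta_l^2=q(B_h)$. This shows that $\pi(h)>\alpha$ when $q(B_h)>0$. The triangle inequality for $\sqrt q$ shows that $\pi(h)\to1$ as $q(B_h)\to\infty$.

For the last assertion we use the argument of Stein (1956). Let $\varphi_n$ be the competing tests, and let $(\varphi,\Lambda)$ be a subsequential weak limit of $(\varphi_n,Z_n)$ under $P$. Write $\sqrt{q(B)}=\sup_l\langle a_l,B\rangle$ for a countable family $a_l$. Put $h_l=\langle a_l,A_P^{-1}ue^\top\rangle$. This function is bounded, since each $t^\top\psi$ is a limit of uniformly bounded functions.

Comparing type II errors at $\tau h_l$, for $\tau>0$, gives
$$E\big[(1-\varphi)e^{\tau(\langle a_l,\Lambda\rangle-\sqrt{c_\alpha})}\big]\le E\big[1\{q(\Lambda)\le c_\alpha\}e^{\tau(\langle a_l,\Lambda\rangle-\sqrt{c_\alpha})}\big]\le1.$$
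Letting $\tau\to\infty$ for each $l$ shows that $\varphi=1$ almost surely on $\{q(\Lambda)>c_\alpha\}$. Since $E\varphi\le\alpha$, we have $\varphi=0$ elsewhere. Hence $\varphi_n-1_{\mathcal O_n}\to0$ in probability, and contiguity completes the proof. ∎

### S.5 Proof of Theorem 4

Here inner products are those of $\mathbb H$, and $\Delta_\omega$ is $f_\omega-f_{\omega_0}$ centered under ν. The density of $P_Y$ is bounded above and below, so recentering is an isomorphism from $\mathbb H$ onto the centered functions in $L^2(P_Y)$.

*Step 1: geometry.* For every $\omega_0$, the set $\mathcal K=\{\Delta_\omega/d(\omega,\omega_0):\omega\ne\omega_0\}$ is relatively compact in $\mathbb H$. In case (a), its closure omits zero.

In case (b), the functions are uniformly bounded, and they are 2-Lipschitz by the quadruple inequality (Sturm, 2003). The Arzelà–Ascoli theorem applies.

In case (a), $f_\omega-f_{\omega_0}$ is continuous and has opposite signs at ω and $\omega_0$. It is therefore enough to consider sequences $\omega_k\to\omega_0$. We use standard Alexandrov geometry (Burago, Burago and Ivanov, 2001, Chapters 4 and 10). Along a subsequence, the directions to $\omega_k$ converge to some ξ. By the first variation formula, the uncentered quotients converge boundedly to
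$$g(y)=-2d(\omega_0,y)\cos\vartheta(y),$$
where $\vartheta(y)$ is the least angle between ξ and a shortest path to $y$.

Choose a shortest path from $\omega_0$ at angle less than $\pi/4$ to ξ, and an interior point $y_0$ on it. The shortest path to $y_0$ is unique, so the directions to $y$ converge to its direction as $y\to y_0$. Thus $g$ is negative and bounded away from zero near $y_0$, while $g(y)\to0$ as $y\to\omega_0$. Since ν has full support, $g$ is not almost everywhere constant.

*Step 2: quadratic growth.* The function $v(\theta)=\min_\omega\nu_\theta f_\omega$ is concave, and it remains finite when finitely many coordinates range over $\mathbb R$. Call θ *smooth* if, for every $K$, $v$ has a second-order Taylor expansion at θ in the first $K$ coordinates. Alexandrov's theorem states that a finite concave function on $\mathbb R^K$ has such an expansion almost everywhere. By Fubini's theorem, almost every θ is smooth.

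Let θ be smooth with minimizer $\omega_0$, and put $R(\omega)=\nu_\theta(f_\omega-f_{\omega_0})$. The vector $(\langle g_l,f_{\omega_0}\rangle)_l$ is a supergradient, hence the gradient. The expansion shows that, as $\epsilon\downarrow0$,
$$\Phi_\epsilon(g;\theta)=\sup_\omega\{-\langle g,\Delta_\omega\rangle/\epsilon-R(\omega)/\epsilon^2\}\tag{4}$$
converges to a quadratic form in $g\in\mathcal E$.

When $\nu_\theta$ is a probability measure, we also have $R\ge c\,d^2(\cdot,\omega_0)$. In case (b), this is the variance inequality (Sturm, 2003). In case (a), Step 1 gives a $K$ such that $z_\omega=(\langle g_l,\Delta_\omega\rangle)_{l\le K}$ satisfies $|z_\omega|\ge c\,d(\omega,\omega_0)$. The expansion gives $R(\omega)\ge-a^\top z_\omega-C|a|^2$ for small $a$. Take $a=-\tau z_\omega$ with a small fixed $\tau>0$.

*Step 3: passing from $P_Y$ to every $P^x$.* Fix $k$. For almost every value of $(\theta_l)_{l>k}$, the nonsmooth points form a Lebesgue null subset of $\mathbb R^k$. The faces of $v$ on $\mathbb R^k$ are the convex sets on which its gradient exists and is constant.

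Caravenna and Daneri (2010) prove that the conditional measures of Lebesgue measure on these faces are equivalent to Hausdorff measure of the face's dimension. Hence, for almost every θ, smooth points are dense in the face $F$ containing θ, and θ lies in the relative interior of $F$. The set where the latter property fails is analytic, hence measurable. Discard the exceptional sets for all $k$.

On $F$, the point $\omega_0$ remains a minimizer, and (4) is convex in θ. Convergence of convex functions on a dense subset extends to the relative interior, with a continuous limit (Rockafellar, 1970, Theorem 10.8). The parallelogram identity in $g$ passes to this limit. So (4) converges to a quadratic form on $\mathcal E$ at every relative interior point of $F$.

Now let $P$ have properties 1–3, with the neighborhood $U$ taken open and convex. For some $k$, $P^x=\nu_{\theta_x}$, where $\theta_x$ is affine in $x$ and differs from θ only in the first $k$ coordinates. For $x\in U$, the segment from θ to $\theta_x$ extends beyond $\theta_x$ with $\omega_0$ still a minimizer. Hence $\theta_x$ lies in the relative interior of $F$.

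Since $R_x$ is affine in $x$ and nonnegative on $U$, we may shrink $U$ so that $cR\le R_x\le CR$. This gives (G2).

*Step 4: constructing ψ.* Quadratic growth gives $0\le\Phi_\epsilon(g;\theta_x)\le C\|g\|_{L^1(\nu)}^2$. These convex functions of $g$ are therefore locally equi-Lipschitz. They converge on all of $\mathbb H$ to $\langle g,\Gamma_xg\rangle$, for bounded nonnegative operators $\Gamma_x$. With $\Gamma=\Gamma_{\mu_P}$, Step 3 gives $c\Gamma\le\Gamma_x\le C\Gamma$. Hence
$$\Gamma_x=\Gamma^{1/2}H_x^{-1}\Gamma^{1/2},$$
where $H_x$ is uniformly bounded above and below on the closure of the range of Γ.

Identify this closure with $\mathbb R^r$ through an orthonormal basis $(\tau_l)$, and put $\psi_l=\Gamma^{1/2}\tau_l$. The $L^1$ bound implies, by duality, that $|t^\top\psi|\le C|t|$ almost everywhere. Taking the supremum over finitely supported rational $t$ gives $\sum_l\psi_l^2\le C^2$. The map $t\mapsto t^\top\psi$ is injective.

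Suppose $R_x(\omega_n)=O(\epsilon_n^2)$. By (G2) and Step 1, $-\Delta_{\omega_n}/(2\epsilon_n)$ converges along a subsequence to some $w$. By (4),
$$\liminf R_x(\omega_n)/\epsilon_n^2\ge\sup_g\{2\langle g,w\rangle-\langle g,\Gamma_xg\rangle\}.$$
The right side is finite only if $w=t^\top\psi$ for some $t$, and it then equals $t^\top H_xt$. This is (G3).

Finally, let $\omega_\epsilon$ attain (4) at $\theta_x$. The functions $-\Delta_{\omega_\epsilon}/\epsilon$ are subgradients at $g$, and they are relatively compact by (G2) and Step 1. They therefore converge to $2\Gamma_xg$, and $R_x(\omega_\epsilon)/\epsilon^2\to\langle g,\Gamma_xg\rangle$. This is (G4) for $t=H_x^{-1}\Gamma^{1/2}g$. Such $t$ are dense, and a diagonal argument gives all $t$. ∎

### S.6 Remaining proofs

*Proof of Proposition 1.* Consider a law on the leaves with mass $w$ at the first leaf and mass below $1/2$ at each other leaf. Its Fréchet variance is $1-(2w-1)_+^2$.

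For $a\ge0$, give the first leaf mass $1/2+a/(2\sqrt n)$, split the rest equally, and keep $Y$ independent of $X$. These null laws are contiguous to $P$. Under them, $T_n$ converges in distribution to
$$T(a)=\tfrac12(a+\zeta_0+\zeta_1)_+^2+\tfrac12(a+\zeta_0-\zeta_1)_+^2-(a+\zeta_0)_+^2,$$
with independent standard normal $\zeta_0,\zeta_1$.

The variable $T(0)$ has an atom of mass $1/4$ at zero. By homogeneity, it has a positive density on $(0,\infty)$. The oracle critical values therefore converge to $c_0>0$ with $\Pr\{T(0)>c_0\}=\alpha$.

We have $T(0)\le\zeta_1^2$, and $T(0)=0$ when $\zeta_0<-|\zeta_1|$. Hence $\Pr(\zeta_1^2>c_0)>\alpha$. Since $T(a)\to\zeta_1^2$ as $a\to\infty$, some $a$ has $\Pr\{T(a)>c_0\}>\alpha$. By contiguity, the given tests agree with the oracle along this null sequence, and so they over-reject. ∎

*Proof of Theorem 5.* Section S.1 is unchanged. Finite sums of the function classes satisfy the bounds in Lemma S.1.

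In Lemma S.2, treat each level separately. The level indicator $1_s$ is linear in $u$. The inequalities $Q_n(1_s\phi)\le0$ and $\sqrt nP(1_s\phi)\ge c\delta_n^2$ therefore bound $\delta_n$ as before.

In Lemma S.3, use $\mu_{P,s}$ in place of $\mu_P$. The resulting functions $W_{n,s}$ converge uniformly within each level, and
$$nD_{2\mid1}(Q_n)=\sum_sQ_n(s)\big[E_{Q_n}\{W_{n,s}(X)\mid s\}-W_{n,s}(\mu_{Q_n,s})\big].$$
Since $\mathcal F_j$ contains sums across levels, (N1) controls the cross moments needed in Lemma 1. The proofs of Theorems 2 and 3 then apply unchanged.

Section S.5 applies within each level. It uses only the affine family $P^x$ and two-sided bounds on $dP_Y/d\nu$. ∎

*Proof of Proposition 2.* Let $\sigma_{ik}=1$ for $i\in I_k$ and $\sigma_{ik}=-1$ otherwise. Put $Z_{n,k}^*=A_P^{-1}n^{-1/2}\sum_i\sigma_{ik}u_ie_i^\top$. Each half is an i.i.d. sample, so (3) and the parallelogram identity give
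$$T_k^*=\tfrac12q(Z_n+Z_{n,k}^*)+\tfrac12q(Z_n-Z_{n,k}^*)-q(Z_n)+o_P(1)=q(Z_{n,k}^*)+o_P(1).$$
Since $n^{-1}\sum_i\sigma_{i1}\sigma_{i2}\to0$ in probability, $(T_1^*,T_2^*)$ converges in distribution to two independent copies of $q(\Lambda)$. By Chebyshev's inequality, the empirical distribution function of the $T_k^*$ converges in probability to that of $q(\Lambda)$. The critical value thus converges to $c_\alpha$. Apply Theorem 2 and contiguity. ∎
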